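\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EV}[1]{\mathbb{E}\left[#1\right]}

\title{Short proofs of the Property B bounds\\
for random non-uniform hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random hypergraph on $n$ vertices with edge sizes in a fixed finite
set, and give each $k$-edge weight $2^{-k}$. Ryn and Kozik showed that it is
asymptotically almost surely $2$-colorable if its weight per vertex is below
$(1-\varepsilon)\frac{\ln 2}{2}$ and all sizes are large enough in terms of
$\varepsilon$, and that the constant $\frac{\ln 2}{2}$ is best possible. Their
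proof combines a second-moment estimate with a sharp-threshold theorem. We give
a self-contained proof of about a page, with no sharp-threshold step. We delete
the low-degree nonconstant terms from the Fourier expansion of each edge
constraint, which makes the second-moment ratio tend to $1$. We also shorten the
proofs of their results on the Achlioptas--Kim--Krivelevich--Tetali algorithm,
in the same setting (even $n$, edge sizes at least $5$, no look-ahead). In
particular, one power-series identity gives instances of arbitrarily large
weight per vertex, under the weighting $k2^{-k}$, on which the algorithm
succeeds.
\end{abstract}

\section{Introduction}

A red--blue coloring of the vertices of a hypergraph is \emph{proper} if both
colors occur in every edge. When such a coloring exists, the hypergraph is
\emph{$2$-colorable}, or has \emph{Property B}. For a random hypergraph on $n$
vertices, one asks how many edges it can have while remaining $2$-colorable
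\emph{asymptotically almost surely} (a.a.s.), that is, with probability tending
to $1$ as $n\to\infty$.

Ryn and Kozik~\cite{RK} studied this question when several edge sizes are
present. They found that the sizes contribute additively, to leading order, to
the existence of a proper coloring. They also found that mixing sizes can give
an unbounded advantage to the algorithm of Achlioptas, Kim, Krivelevich and
Tetali~\cite{AKKT}, called AKKT below. We give shorter proofs of both
conclusions. The main simplification concerns the existential lower bound, whose
proof takes up most of the two appendices of~\cite{RK}.

\subsection{Property B and the second-moment method}

For $k$-uniform hypergraphs, the first-moment argument of Erd\H{o}s~\cite{Erd},
as adapted by Alon and Spencer~\cite{AS}, shows that $\frac{\ln 2}{2}2^kn$
random edges a.a.s.\ leave no proper coloring. Achlioptas and Moore~\cite{AM}
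proved a lower bound that matches this to leading order in $k$, and Coja-Oghlan
and Zdeborov\'a~\cite{CZ} refined it.

The proofs of the lower bound in~\cite{AM} and~\cite{RK} have two stages. First,
a count $Z$ of proper colorings is shown to satisfy $\EV{Z^2}=O(\EV{Z}^2)$, so a
proper coloring exists with probability bounded away from zero. Second, a
sharp-threshold theorem raises this probability to $1-o(1)$. In the uniform case
that theorem is due to Friedgut~\cite{F99,F05}. Ryn and Kozik embed their model
in that of Hatami and Molloy~\cite{HM} and then follow Friedgut's argument.

Elementary proofs of sharpness have recently been found for random $k$-SAT by
Carenini~\cite{Car} and by OpenAI~\cite{OAI}. Zakharov~\cite{Zak} adapted the
latter to uniform hypergraph $2$-coloring. His argument uses a
clause-replacement inequality, a bound on the number of forced vertices, and the
Efron--Stein inequality. A non-uniform version of it would give another way to
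carry out the second stage, and would still require the first.

We remove the second stage by choosing a weighted count with
$\EV{Z^2}=(1+o(1))\EV{Z}^2$. The same choice shortens the first stage, since the
effect of all edge sizes together is then bounded by a single monomial. No
Stirling approximation or concavity analysis is needed.

The ingredients have precedents. Weighted second moments are due to Achlioptas
and Peres~\cite{AP}, whose weights for $k$-SAT cancel the Fourier terms of
degree one. Fourier formulations appear in Montanari, Restrepo and
Tetali~\cite{MRT} and, closest to ours, in Wei and Ermon~\cite{WE}, who treat
general weights and obtain a bounded second-moment ratio. It is known from small
subgraph conditioning that the two-variable marginals of the weights govern the
fluctuations of such counts; see~\cite{CKM}. A ratio tending to $1$ occurs for
XORSAT~\cite{DM,PS} and in a weighted estimate for
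$k$-SAT~\cite[Appendix~A]{WYYZ}. Distributions on satisfying assignments whose
low-degree coefficients vanish are a standard tool in hardness of
approximation~\cite{AuM} and in planted models~\cite{FPV}. Our contribution is
an explicit weight of this kind for Property~B which keeps the constant
$\frac{\ln 2}{2}$, and the short calculation that it permits.

\subsection{Random non-uniform models}

We use the two models of~\cite{RK}. One prescribes the number of edges of each
size, and the other includes edges independently. In both, a fixed, finitely
supported sequence $(\lambda_k)$ gives the weight per vertex carried by the
$k$-edges, or a bound on it. A $k$-edge weighs $2^{-k}$ in the existential
results and $k2^{-k}$ in the algorithmic ones. Section~\ref{sec:models} gives
the definitions.

\subsection{Main results}

We reprove the five main theorems of~\cite{RK} at full strength, without using
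any result of that paper.

Theorem~\ref{thm:upper} says that a.a.s.\ no proper coloring exists when
$\sum_k(1+2^{-k})\lambda_k>\frac{\ln 2}{2}$. Its proof is the usual one and is
included for completeness. Theorem~\ref{thm:lower} says that a.a.s.\ a proper
coloring exists when $\sum_k\lambda_k<(1-\varepsilon)\frac{\ln 2}{2}$ and all
sizes are at least $k_0(\varepsilon)$. This is where the new weights are used.

For the algorithmic results, $n$ is even, all sizes are at least $5$, and the
free choices of AKKT do not depend on edges it has not yet encountered.
Theorems~\ref{thm:success} and~\ref{thm:explicit} say that AKKT succeeds a.a.s.\
if each round creates, in expectation, at most $1-\varepsilon$ of the endangered
edges called $3$-tails. Here we keep the exposure and the Chernoff estimate used
in~\cite{RK}, whose analysis follows~\cite{AKKT}, and finish with one union
bound. Theorem~\ref{thm:unbounded} says that AKKT can succeed with
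$\sum_k\lambda_k$ arbitrarily large. In place of the widely separated sizes
of~\cite{RK}, we take $\lambda_k$ proportional to $1/(k-1)$ on an interval of
consecutive sizes.

\section{Random non-uniform hypergraphs}\label{sec:models}

\subsection{The two models}

The vertex set is $[n]=\{1,\dots,n\}$. The permitted edge sizes form a finite
set of integers, each at least $3$, which does not depend on $n$. In the
\emph{fixed-edge model} $H(n;\M)$ we choose, independently for each $k$, a
uniformly random family of $\M(k)$ distinct $k$-sets. In the
\emph{independent-edge model} $\widehat H(n;\Ps)$, each $k$-set is an edge with
probability $\Ps(k)$, independently of all other sets. Both $\M$ and $\Ps$
depend on $n$.

\subsection{Density profiles}

A \emph{density profile} is a finitely supported sequence $(\lambda_k)$ of
nonnegative reals, and its \emph{normalized density} is $\sum_k\lambda_k$. Each
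theorem that involves a profile says how it constrains $\M$ or $\Ps$. The
profile is fixed before $n$ tends to infinity, and implied constants may depend
on it.

\section{The existential problem}

\subsection{First-moment upper bound}

\begin{thm}[{Upper bound \cite[Theorem 3.1]{RK}}]\label{thm:upper}
Let $(\lambda_k)$ be a density profile with
$\sum_k(1+2^{-k})\lambda_k>\frac{\ln 2}{2}$. If $\M(k)\ge\lambda_k2^kn$ for all
$k$, then a.a.s.\ $H(n;\M)$ is not $2$-colorable.
\end{thm}

\begin{proof}
Fix a coloring with $xn$ red vertices. Uniformly in $x$, the proportion of
$k$-sets that are monochromatic is
\[
 p_k=x^k+(1-x)^k+O(1/n)\ge 2^{1-k}-O(1/n).
\]
Draw the $k$-edges one at a time. As long as none is monochromatic, the next is
monochromatic with probability at least $p_k$. Since $1-p\le e^{-p-p^2/2}$, the
coloring is proper with probability at most
\[
 \prod_k(1-p_k)^{\M(k)}
 \le\exp\Bigl(-2n\sum_k(1+2^{-k})\lambda_k+O(1)\Bigr)=o(2^{-n}).
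\]
A union bound over the $2^n$ colorings finishes the proof.
\end{proof}

\subsection{Parity weights and overlaps}

Write the colors as $\pm1$. As in~\cite{DFG,RK}, we use equitable colorings. Let
$\Omega$ be the set of maps $\sigma\colon[n]\to\{\pm1\}$ that take the value
$+1$ exactly $\lceil n/2\rceil$ times. The \emph{overlap} of
$\sigma,\tau\in\Omega$ is
\[
 \rho=\rho(\sigma,\tau)=\frac1n\sum_{v\in[n]}\sigma(v)\tau(v).
\]

Let $d\ge4$ be an even integer, to be chosen later. For $k\ge d$, let $\F_k$ be
the family of subsets of $[k]$ whose size is even and at least $d$, and put
$N_k=|\F_k|$. For a tuple $e=(v_1,\dots,v_k)\in[n]^k$, define
\begin{equation}\label{eq:weight}
 w(\sigma,e)=1-\frac1{N_k}\sum_{S\in\F_k}\sigma_S,
 \qquad\text{where }\ \sigma_S=\prod_{i\in S}\sigma(v_i).
\end{equation}
Clearly $w(\sigma,e)\ge0$. If $e$ is monochromatic, then $\sigma_S=1$ for every
$S$ of even size, so $w(\sigma,e)=0$.

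To motivate this choice, note that with $d=2$ formula~\eqref{eq:weight} would be
a constant multiple of the indicator that $e$ is not monochromatic. The sets of
size two would then add a multiple of $n\rho^2$ to the exponent of the second
moment, and $n\rho^2$ is typically of order $1$. Without them the leading term
has order at most $n\rho^4$, which is typically $o(1)$. Discarding the small
sets costs little, because for large $k$ they are a vanishing fraction of all
even sets.

\begin{lem}[Moments of one weight]\label{lem:edge}
Let $\sigma,\tau\in\Omega$ have overlap $\rho$, and let $e$ be uniform in
$[n]^k$, where $k\ge d$. Then
\[
 \EV{w(\sigma,e)}\ge1-n^{-2}
 \qquad\text{and}\qquad
 \EV{w(\sigma,e)w(\tau,e)}\le1+\frac{\rho^d}{N_k}+n^{-2}.
\]
\end{lem}

\begin{proof}
All colorings in $\Omega$ have the same mean $\mu\in\{0,1/n\}$. The entries of
$e$ are independent, so, with $0^0=1$,
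\[
 \EV{\sigma_S}=\EV{\tau_S}=\mu^{|S|},\qquad
 \EV{\sigma_S\tau_T}=\rho^{|S\cap T|}\mu^{|S\triangle T|}.
\]
For $S\in\F_k$ we have $0\le\mu^{|S|}\le n^{-2}$. This proves the first bound,
and shows that
\[
 \EV{w(\sigma,e)w(\tau,e)}
 \le1+\frac1{N_k^2}\sum_{S,T\in\F_k}\EV{\sigma_S\tau_T}.
\]
Each of the $N_k$ terms with $S=T$ equals $\rho^{|S|}\le\rho^d$. Every other
term is at most $n^{-2}$, since distinct sets of even size have
$|S\triangle T|\ge2$.
\end{proof}

\begin{lem}[Exponential moment of the overlap]\label{lem:overlap}
For every $0<c<\ln2$ there is an even $d\ge4$ such that the overlap $\rho$ of
two independent uniform elements of $\Omega$ satisfies
$\EV{\exp(cn\rho^d)}\le1+o(1)$.
\end{lem}

\begin{proof}
For $|r|\le1$, let
\[
 I(r)=\frac{(1+r)\ln(1+r)+(1-r)\ln(1-r)}2
     =\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}.
\]
The coefficients of this series sum to $I(1)=\ln2$. Choose an even $d\ge4$ such
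that the first $d/2$ of them have sum $b>c$, and put $\delta=1-c/b>0$. Then
$I(r)\ge br^d$ and $I(r)\ge r^2/2$, so
\[
 cr^d-I(r)\le-\delta I(r)\le-\delta r^2/2.
\]

By the entropy bound for binomial coefficients, at most
$\binom{n}{(1+r)n/2}\le2^ne^{-nI(r)}$ colorings have overlap $r$ with a given
one. Also $|\Omega|\ge2^n/(n+1)$. Hence $\Prob{\rho=r}\le(n+1)e^{-nI(r)}$ for
each of the at most $n+1$ possible values $r$. Treating $|r|\le n^{-1/3}$ and
$|r|>n^{-1/3}$ separately, we get
\[
 \EV{\exp(cn\rho^d)}
 \le\exp\bigl(cn^{-1/3}\bigr)+(n+1)^2\exp\bigl(-\delta n^{1/3}/2\bigr)
 =1+o(1).\qedhere
\]
\end{proof}

\subsection{Second-moment lower bound}

\begin{thm}[{Lower bound \cite[Theorem 3.3]{RK}}]\label{thm:lower}
For each $\varepsilon>0$ there is a $k_0$ with the following property. Let
$(\lambda_k)$ be a density profile supported on sizes $k\ge k_0$, with
\[
 \sum_k\lambda_k<(1-\varepsilon)\frac{\ln2}2.
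\]
If $\M(k)\le\lambda_k2^kn$ for all $k$, then $H(n;\M)$ is a.a.s.\ $2$-colorable.
\end{thm}

In~\cite{RK} the same bound is imposed on the larger sum
$\sum_k\lambda_k/(1-2^{-k})$, so this statement contains theirs.

\begin{proof}
We may assume $\varepsilon<1$. Put $c=(1-\varepsilon/2)\ln2$ and take $d$ from
Lemma~\ref{lem:overlap}. Since $N_k=2^{k-1}-O(k^{d-2})$ as $k\to\infty$, we can
choose $k_0\ge d$, depending only on $\varepsilon$, so that
$2^{k-1}/N_k\le(1-\varepsilon/2)/(1-\varepsilon)$ for all $k\ge k_0$. Then
\begin{equation}\label{eq:budget}
 \sum_k\frac{\M(k)}{N_k}\le2n\sum_k\lambda_k\frac{2^{k-1}}{N_k}\le cn.
\end{equation}

For each $k$, draw $\M(k)$ uniform tuples from $[n]^k$, all independently. Call
the tuples $e_1,\dots,e_m$, where $m=O(n)$, and set
\[
 Z=\frac1{|\Omega|}\sum_{\sigma\in\Omega}\ \prod_{i=1}^m w(\sigma,e_i).
\]
Independence and Lemma~\ref{lem:edge} give $\EV{Z}\ge(1-n^{-2})^m=1-o(1)$.
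Together with $1+x\le e^x$, inequality~\eqref{eq:budget} and
Lemma~\ref{lem:overlap}, they also give
\[
 \EV{Z^2}
 \le\frac1{|\Omega|^2}\sum_{\sigma,\tau\in\Omega}\ \prod_k
   \Bigl(1+\frac{\rho(\sigma,\tau)^d}{N_k}+n^{-2}\Bigr)^{\M(k)}
 \le e^{m/n^2}\,\EV{\exp(cn\rho^d)}\le1+o(1).
\]
By the Cauchy--Schwarz inequality, $\Prob{Z>0}\ge\EV{Z}^2/\EV{Z^2}\ge1-o(1)$.
So a.a.s.\ some coloring leaves no tuple monochromatic.

Finally, if a $k$-tuple has repeated entries, enlarge its vertex set to a
uniformly random $k$-set containing it. A proper coloring remains proper. By
symmetry, the resulting sets are independent and uniform among the sets of their
respective sizes. Two of them coincide with probability at most
$\sum_k\M(k)^2/\binom nk=o(1)$, and conditioned on being distinct they are
distributed as the edges of $H(n;\M)$.
\end{proof}

\section{Algorithmic 2-coloring}

\subsection{The algorithm and its success condition}\label{sec:algorithm}

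From now on $n$ is even, as in~\cite[Section~4]{RK}. Under a partial coloring,
an \emph{$l$-tail} is an edge that has exactly $l$ uncolored vertices and does
not contain both colors. In each round $j=1,\dots,n/2$, AKKT takes two uncolored
vertices and makes one red and the other blue. If there is a $2$-tail or a
$3$-tail, both vertices are taken from one such edge. We then call the round
\emph{busy} and say that it \emph{serves} this edge. A served edge contains both
colors, so it is never a tail again.

The algorithm \emph{fails} if a $1$-tail or a monochromatic edge ever appears.
For the analysis we let it complete all rounds in any case. Its free choices may
follow any rule that depends only on the coloring so far, on the edges that have
already become $3$-tails, and on independent randomness. This absence of
look-ahead is also implicit in the exposure argument of~\cite{RK}.

\begin{thm}[{Success condition \cite[Theorem 4.1]{RK}}]\label{thm:success}
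Fix $\varepsilon>0$ and suppose that all permitted sizes are at least $5$. If
every round of AKKT on $\widehat H(n;\Ps)$ creates at most $1-\varepsilon$ new
$3$-tails in expectation, then AKKT succeeds a.a.s.
\end{thm}

\subsection{Exposure of new 3-tails}

The two vertices of a round get different colors. So an edge that remains a tail
loses at most one uncolored vertex per round. In particular, every $2$-tail was
once a $3$-tail, and every monochromatic edge was once a $1$-tail. We say that
an edge is \emph{born} in the round in which it becomes a $3$-tail. Its
\emph{triple} is its set of uncolored vertices at the end of that round.

Let $T$ be a set of three vertices that are uncolored after round $j$. A
$k$-edge is born in round $j$ with triple $T$ precisely when it consists of $T$,
one of the two vertices just colored, and $k-4$ earlier vertices of the same
color as that one. There are $2\binom{j-1}{k-4}$ such candidate sets, whatever
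the history, and no set is a candidate twice.

We can therefore generate the hypergraph during the execution. For every round
$j$, every three-element set $T\subseteq[n]$ and every permitted $k$, prepare
$2\binom{j-1}{k-4}$ independent coins with \emph{label} $(j,T)$ and success
probability $\Ps(k)$. If $T$ is uncolored after round $j$, these coins decide
which of its candidates are edges. Sets that are never candidates are decided at
the end. The success probabilities of the coins with label $(j,T)$ sum to
\[
 q_j=\sum_k2\binom{j-1}{k-4}\Ps(k).
\]

Let $X_j$ be the number of births in round $j$. Each round uses fresh coins, and
the number it uses for each size is deterministic. Thus the $X_j$ are
independent, each is distributed as a sum of independent Bernoulli variables,
and
\begin{equation}\label{eq:mean}
 \EV{X_j}=\binom{n-2j}3q_j.
\end{equation}

\subsection{Three edges witness a failure}

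\begin{proof}[Proof of Theorem~\ref{thm:success}]
Applying the hypothesis to~\eqref{eq:mean} with $j=\lfloor n/4\rfloor$ gives
$\Ps(k)=O(n^{1-k})$. Hence $q_j=O(n^{-3})$ uniformly in $j$.

Put $L=\lceil\ln^2n\rceil$. If round $s$ is not busy, then every $2$-tail or
$3$-tail present later is born in round $s$ or after it. If, in addition, rounds
$s+1,\dots,s+L$ are all busy, they serve $L$ distinct edges, so
$X_s+\dots+X_{s+L-1}\ge L$. This sum has mean at most $(1-\varepsilon)L$, so by
the Chernoff bound the event has probability $e^{-\Omega(L)}=o(1/n)$. The first
round is not busy. Therefore a.a.s.\ there are no $L$ consecutive busy rounds.

Suppose that this holds and that the algorithm fails, so some edge $e$ becomes a
$1$-tail. Then $e$ is never served, and two vertices of its triple are colored
in two different rounds. Both rounds are busy because of $e$. They serve two
further distinct edges $f$ and $g$, whose triples both meet the triple of $e$.
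So the three triples cover at most $7$ vertices. Moreover, all rounds after the
birth of $e$ are busy until $e$ becomes a $1$-tail. Hence $e$, $f$ and $g$ are
all born during one run of busy rounds or in the round just before it, and thus
within $L$ consecutive rounds.

The labels of the coins that produced $e,f,g$ can therefore be chosen in
$O(nL^2\cdot n^7)$ ways. For any three labels $(j_i,T_i)$, equal or not, the
probability that three distinct coins with these labels all succeed is at most
$q_{j_1}q_{j_2}q_{j_3}=O(n^{-9})$. The failure probability is thus at most
$o(1)+O(L^2/n)=o(1)$.
\end{proof}

\subsection{The condition in terms of the profile}

\begin{thm}[{Explicit condition \cite[Theorem 4.6]{RK}}]\label{thm:explicit}
Let $(\lambda_k)$ be a density profile supported on sizes $k\ge5$, and let
$\binom nk\Ps(k)=\lambda_k\frac{2^k}kn$. Suppose that, for some $\varepsilon>0$
and all $x\in[0,1]$,
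\[
 R(x):=\frac{16}3(1-x)^3\sum_k\lambda_k(k-1)(k-2)(k-3)x^{k-4}\le1-\varepsilon.
\]
Then AKKT succeeds a.a.s.\ on $\widehat H(n;\Ps)$.
\end{thm}

\begin{proof}
Put $x=2j/n$. Uniformly in $j$,
\[
 \binom{n-2j}3=\frac{n^3}6\bigl((1-x)^3+O(1/n)\bigr),\qquad
 \binom{j-1}{k-4}=\frac{(n/2)^{k-4}}{(k-4)!}\bigl(x^{k-4}+O(1/n)\bigr).
\]
Also $\Ps(k)=\lambda_k2^k(k-1)!\,n^{1-k}(1+O(1/n))$. So~\eqref{eq:mean} becomes
$\EV{X_j}=R(x)+O(1/n)$, and Theorem~\ref{thm:success} applies with
$\varepsilon/2$ for all large $n$.
\end{proof}

\section{Benefits of a harmonic profile}

On uniform instances, AKKT fails once the normalized density exceeds a
constant~\cite{AKKT}. To pass every constant with mixed sizes, we choose a
profile that spreads the births evenly over the execution. The same principle
underlies Luby's soliton distribution for erasure codes~\cite{Luby}.

\begin{thm}[{Unbounded normalized density \cite[Theorem 5.1]{RK}}]
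\label{thm:unbounded}
For each $C>0$ there is a density profile with $\sum_k\lambda_k>C$ such that
AKKT, run as in Section~\ref{sec:algorithm}, succeeds a.a.s.\ on
$\widehat H(n;\Ps)$, where $\binom nk\Ps(k)=\lambda_k\frac{2^k}kn$.
\end{thm}

\begin{proof}
Let $\lambda_k=\frac1{11(k-1)}$ for $5\le k\le K$, and $\lambda_k=0$ otherwise.
Differentiating the geometric series twice gives
\[
 \sum_{k\ge4}(k-2)(k-3)x^{k-4}=\frac2{(1-x)^3}\qquad(0\le x<1).
\]
Hence $R(x)\le\frac{16}3\cdot\frac2{11}=\frac{32}{33}$ on $[0,1]$, and
Theorem~\ref{thm:explicit} applies for every fixed $K$. On the other hand,
$\sum_k\lambda_k\ge\frac1{11}\ln(K/4)$, which exceeds $C$ for large $K$.
\end{proof}

\section{Consequences and open questions}

The harmonic profile reaches normalized density of order $\ln K$ with edges of
size at most $K$. The sizes $k_{i+1}=k_i^4$ suggested in~\cite{RK} give order
$\ln\ln K$. In particular, the algorithmic advantage of non-uniformity does not
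require gaps between the sizes.

Our proof of Theorem~\ref{thm:lower} bypasses the sharpness of the threshold and
does not establish it. Like the proof in~\cite{RK}, it also does not recover the
lower-order terms known in the uniform case~\cite{AM,CZ}. Can an equally short
argument, with no sharp-threshold step, give a.a.s.\ $2$-colorability of
$k$-uniform hypergraphs at $\frac{\ln2}22^k-O(1)$ edges per vertex?

\section*{AI statement}

This paper was written by an AI system. Its proofs have not been refereed or
formally verified.

\end{document}
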